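# Overestimating the order lets ℓ₁ minimization extract the majority submodel of a slowly switching linear system

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the ℓ₁ method for switched ARX identification returns when the model order is too large. The usual sparse recovery conditions cannot hold in that case, yet the excess order can be what makes the method succeed. We consider long noise-free records of a single-input single-output system with white Gaussian input and bounded output power. The target submodel is stable and minimal, and its first input coefficient differs from those of the other submodels. Suppose that its share of the data exceeds one half. Then, among the orders up to a fixed fraction of the mean time between its activations, all but a bounded number return its transfer function exactly. The switching may depend on the past, and the other submodels may be unstable. When all submodels are stable and the switching rate tends to zero, a geometric median condition decides, apart from its boundary case, whether the target is returned at high orders. At the true order, no share below one suffices. In one example the true order returns a submodel that is active 2% of the time, while each higher order returns the one that is active 98% of the time.

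*Key words:* switched linear systems; system identification; sparse optimization; overparameterization.

## 1 Introduction

This paper concerns switched auto-regressive exogenous (SARX) systems

$$A_{\lambda_t}(z)\,y(t)=B_{\lambda_t}(z)\,u(t),\qquad t\ge1. \tag{1}$$

Here $z$ is the unit delay, the scalar signals $u$ and $y$ vanish for $t\le0$, and $\lambda_t\in\{1,\dots,s\}$, $s\ge2$, is the unobserved mode. The polynomials satisfy $A_j(0)=1$ and $B_j(0)=0$. Submodel $j$ has transfer function $G_j=B_j/A_j$ and generates $N_j$ of the first $N$ samples.

Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$ that vanish at zero. A *model of order $m$* is a pair $(A,B)\in(1+\mathcal P_m)\times\mathcal P_m$. Bako [1] proposed to extract one submodel by solving the linear program

$$\min_{(A,B)\text{ of order }m}\ \frac1N\sum_{t=1}^N|Ay(t)-Bu(t)|, \tag{2}$$

and then to delete the samples that it fits and repeat.

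### 1.1 The problem of an overestimated order

The analysis in [1] takes the orders as known. Remark 16 of that paper suggests handling unknown orders with upper bounds and a penalty that suppresses the superfluous coefficients. The excess order is thus treated as a nuisance.

We ask the opposite question: *can an order that is too large make (2) succeed where the true order fails?* An oversized model may contain a factor common to $A$ and $B$, so success means that $B/A$ equals the transfer function sought. Cancelling the factor then gives the submodel and its order.

### 1.2 Prior work

Conditions on the data for exact ℓ₁ recovery are given in [1,2]. With independent Gaussian regressors, a fraction of about 0.239 of arbitrary errors can be corrected [3]. Finite impulse response (FIR) regressors are treated in [13]. Guarantees that cover all error vectors of a given sparsity are unavailable for our question, as Section 3.1 shows.

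The closest results are due to Kim and Lavaei. In [5] they prove exact recovery of a fully observed system when the conditional probability of a corruption is below one half at each time. This excludes submodels that stay active over long intervals. In [6] they fit long FIR models by ℓ₁ minimization to partially observed systems, with a corruption probability inversely proportional to the model length. Recovery is exact for nilpotent systems and approximate otherwise. Both papers allow more general corruptions than we do, and both give finite-sample bounds.

High-order ARX models are a classical device in least squares identification [9], where the extra coefficients whiten the noise. Unknown orders of switched systems can be handled algebraically [10], and rare switching can be exploited by segmentation [11]. Our subject is the behavior of the program (2) itself.

### 1.3 Contributions of this paper

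Under the assumptions of Section 2, and for sufficiently long records, we obtain three results.

- A submodel that holds a majority of the data and is activated rarely enough is recovered exactly at all but a bounded number of orders in a long range (Theorem 9). This gives the threshold one half for corruptions that persist in time, with exact recovery of an infinite impulse response at finite order.
- For stable submodels and a vanishing switching rate, we determine when high orders return a given submodel, apart from a boundary case (Theorem 13). The threshold one half is optimal.
- Overestimation is necessary for such a guarantee. No fixed order and no share below one work for all systems (Propositions 14 and 15).

To our knowledge, the effect of excess order on exact recovery by (2) has not been studied before.

### 1.4 Outline of this paper

Section 2 gives the assumptions and three lemmas. Section 3 proves the recovery theorems. Section 4 works out two examples, and Section 5 concludes.

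## 2 Mathematical preliminaries

We identify a power series $H$ with its sequence of coefficients. Its ℓ₂ and ℓ₁ norms are $\|H\|$ and $\|H\|_1$, and $H^\top H'$ is the ℓ₂ inner product. We put $\langle v\rangle=\frac1N\sum_{t=1}^Nv(t)$ and $c=\sqrt{2/\pi}$. Since signals vanish for $t\le0$, Young's inequality gives

$$\langle|Hv|^p\rangle^{1/p}\le\|H\|_1\langle|v|^p\rangle^{1/p},\qquad p=1,2. \tag{3}$$

A polynomial is *stable* if it has no zero in the closed unit disc. If $A_j$ is stable and $Q$ is a Taylor polynomial of $1/A_j$, then $S=1-QA_j$ satisfies $\|S\|_1\to0$ as the truncation degree grows. The word *eventually* means almost surely for all sufficiently large $N$.

**Definition 1** *The order $m$ is* exact *for submodel $j$ if every minimizer of (2) satisfies $B/A=G_j$. Unless stated otherwise, $j=1$.*

**Assumption 2** *The polynomial $A_1$ is stable, $B_1\ne0$, and $A_1,B_1$ are coprime. For every $j\neq1$, the difference $\beta_j=B_j'(0)-B_1'(0)$ of the first input coefficients is nonzero.*

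We write $n=\max(\deg A_1,\deg B_1)$ and $\Lambda=\sum_{j\ne1}1/|\beta_j|$.

**Assumption 3** *There is a filtration $(\mathcal F_t)$ such that, for $t\ge1$, the input $u(t)$ is standard Gaussian, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and $\lambda_t$ is $\mathcal F_{t-1}$-measurable. For some constant $Y$, $\limsup\langle y^2\rangle\le Y^2$ almost surely.*

Both assumptions hold throughout. They allow $\lambda_t$ to depend on all past inputs and outputs. Define

$$d=y-G_1u,\qquad \bar d=Y+\|G_1\|_1+1.$$

Eventually $\langle d^2\rangle^{1/2}\le\bar d$ and $\langle|u|\rangle\le1$. The residual of a model splits as

$$Ay-Bu=Ad+Eu,\qquad E=AG_1-B, \tag{4}$$

and its transfer function is $G_1$ exactly when $E=0$.

The first lemma corrects a model to one with $E=0$. Its point is that the constant does not depend on $m$.

**Lemma 4** *There is $\kappa\ge1$, depending only on $(A_1,B_1)$, with the following property. If $m\ge n$, $\deg A\le m$, $B\in\mathcal P_m$ and $E=AG_1-B$, then*

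$$(A,B)=(CA_1,CB_1)+(a,b),$$

*where $C$ is a polynomial with $\deg C\le m-n$ and $C(0)=A(0)$, and $a,b\in\mathcal P_m$ satisfy $aG_1-b=E$ and $\|a\|_1\le\kappa\|E\|$.*

**PROOF.** Consider the Sylvester map $(a',b')\mapsto a'B_1-b'A_1$ from $\mathcal P_n^2$ to $\mathcal P_{2n}$. By coprimeness, an element of its kernel is a polynomial multiple of $(A_1,B_1)$. The multiplier is constant and vanishes at zero. The map is therefore injective, hence bijective.

Let $k=m-n$, and let $E_k$ be the Taylor polynomial of $E$ of degree $k$. Then $A_1(E-E_k)$ is a polynomial of degree at most $m+n$ that is divisible by $z^{k+1}$. It equals $z^kP$, where $P\in\mathcal P_{2n}$ and $\|P\|\le\|A_1\|_1\|E\|$. Solve $a'B_1-b'A_1=P$ and set

$$a=z^ka',\qquad b=z^kb'-E_k.$$

Then $aG_1-b=E$. The bound on $a$ follows because the inverse Sylvester map does not depend on $m$. Finally, $(A-a)B_1=(B-b)A_1$, and coprimeness gives $C$. ∎

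If $n=1$, then $a=a_mz^m$ and the coefficient of $z^{m+1}$ in $E$ is $a_mB_1'(0)$. In that case we may take

$$\kappa=\max\{1,\,1/|B_1'(0)|\}. \tag{5}$$

The next two lemmas use the strong law for martingales [4]: averages of martingale differences with bounded variances tend to zero almost surely.

**Lemma 5** *Let $\ell\ge1$, and let $\chi_t\in[-1,1]$ be a function of $\lambda_t$, with $\chi_t=0$ for $t\le0$. Almost surely, uniformly over $P\in\mathcal P_\ell$ with $\|P\|\le1$,*

$$\langle\chi_{t-\ell}|Pu|\rangle-c\|P\|\langle\chi\rangle\to0,\qquad \langle(Pu)^2\rangle\to\|P\|^2.$$

**PROOF.** Fix $P$. For $t>\ell$, the variable $\chi_{t-\ell}(|Pu(t)|-c\|P\|)$ is $\mathcal F_{t-1}$-measurable and has mean zero given $\mathcal F_{t-\ell-1}$. The same holds for $(Pu(t))^2-\|P\|^2$. Apply the strong law in each residue class modulo $\ell$. By (3), the averages are eventually equi-Lipschitz in $P$ on the unit ball. Convergence on a countable dense subset therefore implies uniform convergence. ∎

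While other submodels are active, no filter predicts $d$ accurately at many instants. The bound below is again independent of $m$.

**Lemma 6** *For $m\ge1$ and $\varepsilon>0$, almost surely,*

$$\limsup_{N\to\infty}\ \sup_{A\in1+\mathcal P_m}\frac1N\#\{m<t\le N:\ \lambda_{t-m},\dots,\lambda_t\ne1,\ |Ad(t)|\le\varepsilon\}\le2\varepsilon\Lambda.$$

**PROOF.** First fix $A$. When $\lambda_t=j\ne1$, we have $Ad(t)=\beta_ju(t-1)+w_j(t)$. Here $w_j(t)$ is a fixed linear combination of $y(t-1),y(t-2),\dots$ and $u(t-2),u(t-3),\dots$, so it is $\mathcal F_{t-2}$-measurable. For $t\ge2$,

$$\mathbb P\big(|\beta_ju(t-1)+w_j(t)|\le2\varepsilon\mid\mathcal F_{t-2}\big)\le2\varepsilon/|\beta_j|.$$

By the strong law and a sum over $j$, the set

$$Z(A)=\{t:\lambda_t\ne1,\ |Ad(t)|\le2\varepsilon\}$$

has upper density at most $2\varepsilon\Lambda$.

To obtain uniformity, fix an integer $T\ge1$. Every polynomial $P$ with $\deg P\le m$ and $\|P\|_1=1$ can be written as $\omega z^kA_P$, where $\omega\ne0$, $0\le k\le m$ and $A_P\in1+\mathcal P_m$. Note that $|P(0)|\le|\omega|$. Place an open ℓ₁ ball of radius $r=\varepsilon|\omega|/(T+\varepsilon)$ around each such $P$, and choose a finite subcover of the unit sphere.

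Given $A\in1+\mathcal P_m$, the polynomial $\tilde P=A/\|A\|_1$ lies in one of these balls, with center $P$. Suppose that $t$ is counted in the lemma and that $|d(t-i)|\le T$ for $0\le i\le m$. Then

$$|Pd(t)|\le\varepsilon|\tilde P(0)|+rT\le\varepsilon(|\omega|+r)+rT=2\varepsilon|\omega|.$$

Thus $t-k\in Z(A_P)$, which is one of finitely many sets. The instants excluded by the amplitude bound eventually form a fraction at most $(m+1)\bar d^2/T^2$. Let $T\to\infty$. ∎

## 3 Exact recovery with an overestimated order

### 3.1 Why the usual conditions fail

Let $X$ be the matrix with columns

$$[y(t-1)\ \cdots\ y(t-m)\ \ u(t-1)\ \cdots\ u(t-m)]^\top,\qquad 1\le t\le N.$$

Its genericity index $\nu_{2m}(X)$, introduced in [1], is the least $\nu$ such that any $\nu$ columns have rank $2m$. It is infinite if $X$ is rank deficient. Let $k$ be the number of nonzero entries of the true residual $f=A_1y-B_1u$ up to time $N$.

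**Lemma 7** *If $m>n$, then $\nu_{2m}(X)>N-k$.*

**PROOF.** The delayed residual $zf$ is a nontrivial linear combination of the rows of $X$. It has at least $N-k$ zeros, so at least $N-k$ columns lie in a hyperplane. ∎

Hence the uniqueness condition $k\le(N-\nu_{2m}(X))/2$ of [1, Theorem 8] fails, as does the stronger coherence condition of [1, Theorem 11]. In fact, no estimator can correct all $k$-sparse errors, because the error $zf$ is indistinguishable from a change of parameters.

### 3.2 What happens at an inexact order

To cover the later stages of the extraction, we retain only the terms of (2) with $\lambda_t\in\mathcal J$, where $\mathcal J$ is a fixed set of modes containing 1. Definition 1 then refers to this restricted program. Put

$$\sigma_t=\begin{cases}1,&\lambda_t=1,\\-1,&\lambda_t\in\mathcal J\setminus\{1\},\\0,&\text{otherwise,}\end{cases}$$

and define

$$F_N(A,B)=\langle|\sigma|\,|Ay-Bu|\rangle,\qquad \Psi_N(A)=\langle|\sigma|\,|Ad|\rangle,$$

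$$V_N(m)=\min_{C\in1+\mathcal P_{m-n}}\Psi_N(CA_1).$$

By (4), $V_N(m)$ is the least cost of a model of order $m$ with transfer function $G_1$. It is nonincreasing in $m$.

If submodel 1 holds the majority, the program has only one reason to accept $E\ne0$: a denominator that is not a multiple of $A_1$ may filter $d$ better. The following deterministic lemma shows that such an advantage can be amplified to a definite size, however small $E$ is.

**Lemma 8** *Let $m\ge n$ and $\alpha,\tau>0$. Suppose that, for all models $(A,B)$ of order $m$ and all $h\in\mathcal P_m$ with $\|h\|_1\le\kappa$,*

$$F_N(A,B)\ge\Psi_N(A)+\alpha\|AG_1-B\|, \tag{6}$$

$$\Psi_N(A+\tau h)+\Psi_N(A-\tau h)-2\Psi_N(A)\le\alpha\tau/2. \tag{7}$$

*If $m$ is not exact, then there are $C\in1+\mathcal P_{m-n}$, $h\in\mathcal P_m$ with $\|h\|_1\le\kappa$, and $\rho\ge\tau$ such that*

$$\Psi_N(CA_1+\rho h)\le V_N(m)-\alpha\rho/2. \tag{8}$$

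**PROOF.** Take a minimizer $(A,B)$ with $r=\|E\|>0$, decompose it by Lemma 4, and put $h=a/r$. The function $\psi(\rho)=\Psi_N(CA_1+\rho h)$ is convex and satisfies $\psi(0)\ge V_N(m)$. Optimality and (6) give $\psi(r)\le V_N(m)-\alpha r$.

If $r\ge\tau$, take $\rho=r$. Otherwise $r-\tau<0<r$. The chord slope of $\psi$ on $[r-\tau,r]$ is then at most its chord slope on $[0,r]$, which is at most $-\alpha$. Hence $\psi(r-\tau)\ge\psi(r)+\alpha\tau$. Inequality (7) yields $\psi(r+\tau)\le\psi(r)-\alpha\tau/2$, so $\rho=r+\tau$ satisfies (8). ∎

### 3.3 A majority is sufficient

**Theorem 9** *Under Assumptions 2 and 3, for every $\delta\in(0,1]$ there are constants $K$ and $c_0>0$, depending only on $A_1,B_1,Y,\Lambda,\delta$, with the following property. Suppose that almost surely*

$$\liminf_{N\to\infty}\langle\sigma\rangle\ge\delta,\qquad \limsup_{N\to\infty}\frac1N\#\{t\le N:\sigma_t\ne\sigma_{t-1}\}\le\gamma. \tag{9}$$

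*Let $\bar m$ be any positive integer with $\gamma\bar m\le c_0$. Then, eventually, all but at most $K$ of the orders $1,\dots,\bar m$ are exact.*

When all samples are retained, $\langle\sigma\rangle=2N_1/N-1$, and $\gamma$ counts only entries into and exits from mode 1. Switches among the other submodels are unrestricted. The constants do not depend on $\gamma$, so the theorem is informative once $\gamma$ is small compared with $c_0/K$. The exceptional orders may depend on the record.

**PROOF.** Set

$$\Omega=\kappa\bar d,\qquad \eta=\frac{\delta}{40\Omega},\qquad \varepsilon=\frac{\eta^2}{\Lambda},\qquad \tau=\frac{2\varepsilon\eta}{\Omega},\qquad \alpha=\frac\delta2.$$

Choose a Taylor polynomial $Q$ of $1/A_1$, of degree at most $M$, such that $S=1-QA_1$ satisfies $\|S\|_1\le\eta$. Put $D=M+n$ and $c_0=\eta^2/(D+1)$.

Fix $m$ with $n\le m\le\bar m$, and let $\ell=m+D$. Call $t$ *regular* if $t>\ell$ and $\sigma_{t-\ell}=\dots=\sigma_t$. Call it *clean* if, in addition, $\sigma_t=1$. The irregular instants have upper density at most $\gamma\ell\le\eta^2$.

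At a clean instant $t$, the signal $A_1d=A_1y-B_1u$ vanishes on $[t-\ell,t]$. Thus $hd(t)=hSd(t)$ for all $h\in\mathcal P_m$, and eventually

$$\langle1_{\rm clean}|hd|\rangle\le\eta\bar d\,\|h\|_1. \tag{10}$$

*Step 1: inequality (6) holds eventually.* Decompose a model by Lemma 4, and put

$$\tilde E=aQB_1-b=E-aSG_1\in\mathcal P_\ell.$$

Then $\|E-\tilde E\|_1\le\Omega\eta\|E\|$. Replacing $E$ by $\tilde E$ in (4) therefore changes the cost by at most $\Omega\eta\|E\|$. Also, $\|\tilde E\|\ge\frac{39}{40}\|E\|$.

At clean instants, $Ad=ad$. Applying the triangle inequality separately at clean, other regular, and irregular instants gives

$$|\sigma_t|\big(|Ad+\tilde Eu|-|Ad|\big)\ge(\sigma_{t-\ell}-2\cdot1_{\rm irregular})|\tilde Eu|-2\cdot1_{\rm clean}|ad|.$$

Average this inequality, and use Lemma 5, the Cauchy–Schwarz inequality and (10). Uniformly over all models of order $m$,

$$F_N(A,B)-\Psi_N(A)\ge(c\delta-2\eta-o(1))\|\tilde E\|-3\Omega\eta\|E\|.$$

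Since $c>0.79$ and $\eta\le\Omega\eta=\delta/40$, the right side is eventually at least $\delta\|E\|/2$.

*Step 2: inequality (7) holds eventually.* Put $v=\tau hd$, so that $\langle v^2\rangle^{1/2}\le\tau\Omega$. The left side of (7) equals

$$2\big\langle|\sigma|\,(|v|-|Ad|)_+\big\rangle.$$

We divide the instants with $\sigma_t\ne0$ into three groups.

- The clean instants contribute at most $2\tau\Omega\eta$, by (10).
- The second group contains the irregular instants and the regular ones with $\sigma_t=-1$ and $|Ad(t)|\le\varepsilon$. By Lemma 6, they eventually form a fraction at most $4\eta^2$, uniformly in $A$. By Cauchy–Schwarz, they contribute at most $4\tau\Omega\eta$.
- At the remaining instants, $(|v|-|Ad|)_+\le(|v|-\varepsilon)_+\le v^2/(4\varepsilon)$. They contribute at most $\tau^2\Omega^2/(2\varepsilon)=\tau\Omega\eta$.

The total is at most $7\delta\tau/40<\alpha\tau/2$.

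*Step 3: counting the inexact orders.* We use an energy decrement argument of the kind familiar from regularity lemmas. Eventually (6) and (7) hold for all $m\in[n,\bar m]$ at once. If such an $m$ is inexact, take $C,h,\rho$ from Lemma 8. We have

$$(C+\rho hQ)A_1=CA_1+\rho h-\rho hS,\qquad C+\rho hQ\in1+\mathcal P_{m+D-n}.$$

Thus the advantage (8) is also available, up to a small loss, to a model of order $m+D$ with transfer function $G_1$:

$$V_N(m+D)\le V_N(m)-\frac{\delta\rho}{4}+\rho\Omega\eta\le V_N(m)-\frac{\delta\tau}{5}.$$

The sequence $V_N(m)$ is nonnegative and nonincreasing, and $V_N(n)\le\|A_1\|_1\bar d$. Each residue class modulo $D$ therefore contains at most $5\|A_1\|_1\bar d/(\delta\tau)$ inexact orders in $[n,\bar m]$. The theorem follows with

$$K=n+\frac{5D\|A_1\|_1\bar d}{\delta\tau}.\qquad ∎$$

We can now give a counterpart of [1, Theorem 14] in which the coherence conditions become simple majorities and the true orders need not be known.

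**Corollary 10** *Suppose that each submodel satisfies Assumption 2 in the role of submodel 1. Suppose also that, almost surely, $N_j/N\to p_j>0$, where the constants $p_j$ satisfy*

$$p_j>p_{j+1}+\dots+p_s\qquad(1\le j<s),$$

*and that the switching instants have upper density at most $\gamma$. There are $K$ and $c_0>0$, independent of $\gamma$, such that the following procedure eventually returns exactly $(A_1,B_1),\dots,(A_s,B_s)$ whenever $\bar m>2K$ and $\gamma\bar m\le c_0$.*

1. *Solve (2) on the remaining samples for $m=1,\dots,\bar m$.*
2. *Select the transfer function obtained for more than half of the orders, and reduce it to lowest terms with $A(0)=1$.*
3. *Delete the samples that this reduced model fits exactly, and repeat until none remain.*

**PROOF.** The sample $t=1$ is identically zero and plays no role. The conditional probability bound in the proof of Lemma 6, with $\varepsilon\to0$, shows that almost surely no later sample fits two submodels. Hence, after $j-1$ correct stages, the remaining samples are those with $\lambda_t\in\mathcal J=\{j,\dots,s\}$. Apply Theorem 9 to submodel $j$ with $\delta=p_j-\sum_{i>j}p_i$. Take the largest $K$ and the smallest $c_0$ over the $s$ stages. ∎

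### 3.4 The limit of slow switching

When all switches are rare, we can locate the exact orders and also treat shares below one half. In this subsection all samples are retained.

**Assumption 11** *Every $A_j$ is stable. Almost surely, the number of switches up to time $N$ is $o(N)$, and $N_j/N\to p_j$ for constants $p_j>0$.*

Put $\Delta_j=G_j-G_1$ and define

$$R(A,B)=\sum_{j\ne1}p_j\|AG_j-B\|,\qquad F(A,B)=p_1\|AG_1-B\|+R(A,B),$$

$$\Psi(A)=\sum_{j\ne1}p_j\|A\Delta_j\|,\qquad V(m)=\min_{C\in1+\mathcal P_{m-n}}\Psi(CA_1).$$

The function $\Psi$ is a norm on polynomials and is strictly convex on $\{A(0)=1\}$. The minimizer $C_m$ is therefore unique. Write $\theta_m=(C_mA_1,C_mB_1)$ and $V(\infty)=\lim_mV(m)$. Approximating $A$ by $AQA_1$ shows that

$$\Psi(A)\ge V(\infty)\quad\text{for every polynomial }A\text{ with }A(0)=1. \tag{11}$$

Let $\mu_j$ be the infimum of $\|A\Delta_j\|$ over the same polynomials. The coefficient of $z$ shows that $\mu_j\ge|\beta_j|>0$. In particular, $R$ is differentiable at $\theta_m$.

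The next lemma transfers exactness from $F$ to finite records. Part (a) follows the principle of stability under partial smoothness [8]. We use the following consequence of [12, Theorem 24.5]. If finite convex functions $f_N$ on a Euclidean space converge pointwise to a finite $f$, if $x_N\to x$, and if $f$ is differentiable at $x$, then any subgradients of $f_N$ at $x_N$ converge to $f'(x)$.

**Lemma 12** *Suppose that Assumption 11 holds, and let $m\ge n$.*

*(a) If there is $q<p_1$ such that $|R'(\theta_m)(a,b)|\le q\|aG_1-b\|$ for all $a,b\in\mathcal P_m$, then $m$ is eventually exact.*

*(b) If some model of order $m$ satisfies $F(A,B)<V(m)$, then eventually no minimizer of (2) has transfer function $G_1$.*

**PROOF.** Let $I_j$ differ from $\{t:\lambda_t=j\}$ by a set of density zero. Build $Q$ and $S$ from $A_j$. At the instants of $I_j$, except for a set of density zero, $Q(A_jy-B_ju)=0$ and hence

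$$Ay-Bu=(AQB_j-B)u+ASy.$$

Sets of density zero are negligible in our averages, by Cauchy–Schwarz. We may therefore replace $1_{I_j}$ by $1_{\{\lambda_{t-\ell}=j\}}$ for any fixed $\ell$. Applying Lemma 5 and letting $\|S\|_1\to0$ gives

$$\langle1_{I_j}|Ay-Bu|\rangle\to cp_j\|AG_j-B\| \tag{12}$$

for all polynomials $A,B$ with $B(0)=0$. These functions are seminorms, so convergence is uniform on bounded sets of bounded degree. Thus $F_N\to cF$. Since $\Psi$ is a norm, also $V_N(m)\to cV(m)$. This proves (b).

Under the hypothesis of (a), convexity of $R$ gives

$$F(A,B)\ge V(m)+(p_1-q)\|AG_1-B\|.$$

So $\theta_m$ is the unique minimizer of $F$, and any minimizers $\hat\theta_N$ of the convex functions $F_N$ converge to it.

Suppose that the error $E_N$ of $\hat\theta_N$ is nonzero for infinitely many $N$. By Lemma 4, $\hat\theta_N=\theta_N^0+(a_N,b_N)$, where $\theta_N^0$ has transfer function $G_1$ and $\|a_N\|+\|b_N\|=O(\|E_N\|)$. In particular, $\theta_N^0\to\theta_m$.

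Write $F_N=F_N^1+R_N$, where $F_N^1$ collects the instants with $\lambda_{t-m}=\dots=\lambda_t=1$. The residual of $\theta_N^0$ vanishes at these instants. Applying (12) to $(a_N,b_N)/\|E_N\|$ gives

$$F_N^1(\hat\theta_N)-F_N^1(\theta_N^0)=(cp_1+o(1))\|E_N\|.$$

Moreover, $R_N\to cR$. Convergence of its subgradients at $\theta_N^0$ gives

$$R_N(\hat\theta_N)-R_N(\theta_N^0)\ge-(cq+o(1))\|E_N\|.$$

The sum of these differences is positive for large $N$, which contradicts the optimality of $\hat\theta_N$. ∎

Define

$$e_{j,m}=\frac{C_mA_1\Delta_j}{\|C_mA_1\Delta_j\|},\qquad g_m=\sum_{j\ne1}p_je_{j,m},\qquad \Gamma=\kappa^2\sum_{j\ne1}\frac{p_j\|\Delta_j\|^2}{\mu_j}.$$

**Theorem 13** *Under Assumptions 2, 3 and 11, the sequence $g_m$ converges in ℓ₂ to a limit $g$, and the following statements hold.*

*(a) An order $m\ge n$ is eventually exact if*

$$\|g_m\|+\sqrt{2\Gamma\,(V(m)-V(\infty))}<p_1. \tag{13}$$

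*Hence each sufficiently high order is eventually exact if $\|g\|<p_1$, and in particular if $p_1>1/2$.*

*(b) If $\|g\|>p_1$, then for each sufficiently high order, eventually no minimizer has transfer function $G_1$.*

*(c) If the $\Delta_j$, $j\ne1$, have no common zero on the unit circle, then $V(m)-V(\infty)$ decays at least geometrically.*

**PROOF.** Put $x_j=C_mA_1\Delta_j$ and $x_j'=C_{m'}A_1\Delta_j$. Applying (11) to $(C_m+C_{m'})A_1/2$ gives

$$\sum_{j\ne1}p_j\big(\|x_j\|+\|x_j'\|-\|x_j+x_j'\|\big)\le V(m)+V(m')-2V(\infty).$$

Each summand is nonnegative and so tends to zero as $m,m'\to\infty$. The norms $\|x_j\|$ and $\|x'_j\|$ lie in $[\mu_j,V(n)/p_j]$, and

$$(\|x_j\|+\|x_j'\|)^2-\|x_j+x_j'\|^2=\|x_j\|\,\|x_j'\|\,\|e_{j,m}-e_{j,m'}\|^2.$$

Thus each $e_{j,m}$ is a Cauchy sequence, and $g_m$ converges.

*(a)* For $a,b\in\mathcal P_m$ and $E=aG_1-b$,

$$R'(\theta_m)(a,b)=g_m^\top E+\Psi'(C_mA_1)\,a.$$

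By the optimality of $C_m$, the functional $\Psi'(C_mA_1)$ vanishes on $A_1\mathcal P_{m-n}$. Lemma 4 therefore allows us to replace $a$ in the last term by $\|E\|h$, where $h\in\mathcal P_m$ and $\|h\|_1\le\kappa$.

Combine (11) with the inequality

$$\|x+v\|\le\|x\|+\frac{x^\top v}{\|x\|}+\frac{\|v\|^2}{2\|x\|}.$$

For every real $\rho$, this gives

$$V(\infty)\le\Psi(C_mA_1+\rho h)\le V(m)+\rho\,\Psi'(C_mA_1)h+\Gamma\rho^2/2.$$

Minimizing over $\rho$ yields $|\Psi'(C_mA_1)h|^2\le2\Gamma(V(m)-V(\infty))$. Lemma 12(a) now applies, with $q$ equal to the left side of (13). The final assertion follows from $\|g\|\le1-p_1$.

*(b)* Choose a polynomial $P$ with $P(0)=0$, $\|P\|=1$ and $g^\top P>p_1$. For large $m$, the directional derivative of $F$ at $\theta_m$ along $(0,P)$ is $p_1-g_m^\top P<0$. Since $F(\theta_m)=V(m)$, Lemma 12(b) applies.

*(c)* In this case $\Psi$ extends to an equivalent norm on ℓ₂. It attains its minimum on $\{A(0)=1\}$ at some $A_*$, and this minimum is $V(\infty)$ by (11) and density of the polynomials. The first-order condition says that $A_*$ also minimizes the integral of $|A|^2W$ over the unit circle, where

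$$W=\sum_{j\ne1}\frac{p_j|\Delta_j|^2}{\|A_*\Delta_j\|}.$$

The function $W$ is rational and positive on the circle. Thus $W=|H|^2$ for a real rational $H$ with no zeros or poles in the closed disc. We have $\|AH\|\ge|H(0)|$, with equality only for $A=H(0)/H$. Hence $A_*=H(0)/H$. The coefficients of $A_*/A_1$ decay geometrically, and taking its Taylor polynomials as $C$ proves the claim. ∎

For two submodels, $\|g\|=p_2$. The threshold is then exactly one half, so the majority condition in Theorem 9 cannot be lowered.

In case (c), $\|g\|\le p_1$ is the classical condition [7] for $A_*G_1$ to be a weighted geometric median of the points $A_*G_j$. The excess coefficients approximate a prefilter $A_*$, and the program takes a median of the filtered transfer functions.

## 4 Applications

Both examples are treated analytically. They have two stable submodels and any deterministic switching sequence with $o(N)$ switches and shares $p_1,p_2$. For instance, the $k$-th pair of runs may have lengths $\lceil kp_1\rceil$ and $\lceil kp_2\rceil$. Each submodel has a single autoregressive coefficient, of modulus less than one, so the output power is bounded.

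### 4.1 One extra lag reverses the outcome

Let $\xi=\sqrt{1-\varepsilon^2}$ and consider

$$y(t)=\begin{cases}u(t-1),&\lambda_t=1,\\ \xi\,y(t-1)+(1+\varepsilon)u(t-1),&\lambda_t=2.\end{cases}$$

Both submodels have order one.

**Proposition 14** *Suppose that $0.7\le p_1<1$, $0<\varepsilon\le0.01$ and $\sqrt2\,\varepsilon p_1<p_2$. Then order one is eventually exact for submodel 2, whereas each order $m\ge2$ is eventually exact for submodel 1.*

**PROOF.** For order one, apply Lemma 12(a) with the submodels exchanged. Along the direction $(a,b)=(-v_1z,v_2z)$,

$$\|aG_2-b\|^2=\|G_2\|^2v_1^2+v_2^2,\qquad \|G_2\|=(1+\varepsilon)/\varepsilon.$$

The derivative of $p_1\|AG_1-B\|$ at $(A_2,B_2)$ in this direction is $p_1(\xi v_1+\varepsilon v_2)$. Its modulus is at most $\sqrt2\,\varepsilon p_1\|aG_2-b\|$, which proves the first claim.

For the second claim, (5) gives $\kappa=1$, and

$$\Delta_2=\frac{z(\varepsilon+\xi z)}{1-\xi z},\qquad\|\Delta_2\|\le\|G_2\|.$$

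Since $|\varepsilon+\xi z|=|\xi+\varepsilon z|$ on the unit circle, $\mu_2\ge\xi$ and $V(\infty)\ge p_2\xi$. For $m\ge2$, we also have $V(m)\le\Psi(1-\xi z)=p_2$. Hence

$$2\Gamma(V(m)-V(\infty))\le\frac{2p_2^2(1+\varepsilon)^2}{\xi(1+\xi)}\le(1.02\,p_2)^2.$$

The left side of (13) is at most $2.02\,p_2<p_1$. ∎

The choice $\varepsilon=0.01$, $p_1=0.98$ is the example in the abstract. Smaller values of $\varepsilon$ allow $p_1$ to be arbitrarily close to one.

### 4.2 How much excess order is needed

Let $0<\varepsilon\le1$ and take

$$A_1=A_2=1-z/2,\qquad B_1=\varepsilon z,\qquad B_2=\varepsilon z+zA_1.$$

The submodels have orders one and two.

**Proposition 15** *Let $1/2<p_1<1$ and $m\ge1$. If $2^m\varepsilon>p_2/(p_1-p_2)$, then $m$ is eventually exact. If $2^m\varepsilon\le p_2/4$, then eventually no minimizer has transfer function $G_1$.*

**PROOF.** Here $\Delta_2=z$ and $\Psi(A)=p_2\|A\|$. By (5), $\Gamma=p_2/\varepsilon^2$. The multiples of $A_1$ are the polynomials with $A(2)=0$, so Cauchy–Schwarz gives

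$$V(m)=p_2\Big(1+\frac1{4+4^2+\dots+4^m}\Big)^{1/2}.$$

Thus $V(\infty)=p_2$ and

$$0.3\,p_24^{-m}\le V(m)-p_2\le0.5\,p_24^{-m}.$$

The left side of (13) is at most $p_2+p_22^{-m}/\varepsilon$, which proves the first claim.

For the second claim, take $A=1$ and let $B$ be the Taylor polynomial of $G_1$ of degree $m$. Then

$$F(1,B)\le p_2+\|G_1-B\|=p_2+\frac{2}{\sqrt3}\,\varepsilon2^{-m}<p_2+0.3\,p_24^{-m}\le V(m).$$

Lemma 12(b) applies. ∎

For fixed shares, the transition occurs at order $\log_2(1/\varepsilon)+O(1)$. On this family, condition (13) is therefore sharp up to an additive constant in the order. The example also shows that the number $K$ in Theorem 9 must depend on the system.

## 5 Conclusion

Overestimating the order invalidates the usual sparse recovery conditions, but it can improve what the ℓ₁ program recovers. At the true order, a submodel can be missed however close its share is to one. Under our assumptions, a simple majority suffices for exact recovery at most orders in a long range, provided that the submodel is activated rarely enough. For stable submodels and a vanishing switching rate, the outcome at high orders is governed by a geometric median condition.

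The results are asymptotic in the record length and concern noise-free data. The constants in Theorem 9 are conservative. We have not settled the boundary case $\|g\|=p_1$, nor whether the restriction $\gamma\bar m\le c_0$ can be removed for small $\gamma$.
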